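# Lorentzian Covering Sets Are Second-Order Cone Representable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study covering sets $\{x\in\mathbb R^n_+ \mid p(x)\ge d\}$, where $p$ is a homogeneous polynomial of degree $k$ with nonnegative coefficients. We prove that, if $p$ is Lorentzian, then the hypograph of $p^{1/k}$ over the orthant has an exact second-order cone formulation whose size is bounded in terms of $n$ and $k$ alone. It follows that a homogeneous multilinear covering set is second-order cone representable if and only if it is convex. The theorem applies to the basis polynomial of every matroid, to volume polynomials of convex bodies, and to hyperbolic polynomials on polyhedral subcones of their hyperbolicity cones. We also obtain exact convex hulls of two classes of nonconvex sets built from Lorentzian polynomials. Our size bound is not explicit, and we show that it must be exponential in $n$ when $k=\lfloor n/2\rfloor$.

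## 1 Introduction and motivation

Global optimization solvers usually relax a constraint $p(x)\ge d$ by replacing $p$ with a concave overestimator. Chung, Richard and Tawarmalani [6] stress that this step discards the information carried by $d$, and they use bilinear covering constraints to study how it can be recovered. The loss is visible for a single term. Over the unit square, the concave envelope turns $x_1x_2\ge 1/4$ into $x_1,x_2\ge 1/4$. Yet the original inequality is a rotated second-order cone constraint and needs no relaxation.

In degree two, much is now known. Tawarmalani et al. [20] convexify bilinear covering sets without upper bounds, and Gu et al. [11] derive lifted conic inequalities when bounds are present. Santana and Dey [16] prove that one quadratic equation over a polytope always has a second-order cone (SOC) representable convex hull.

In higher degree, a more basic question arises: if a covering constraint is convex, can it be given to a conic solver exactly? Convexity alone is no guarantee. The cone of $3\times3$ positive semidefinite matrices is not SOC representable [7]. Some convex semialgebraic sets [17], and even some hyperbolicity cones [14], have no semidefinite formulation.

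Throughout, $p\neq0$ is homogeneous of degree $k\ge1$ with nonnegative coefficients, and $d>0$. We consider

$$S(p,d)=\{x\in\mathbb R^n_+\mid p(x)\ge d\},\qquad K_p=\{(x,t)\in\mathbb R^n_+\times\mathbb R\mid t\le p(x)^{1/k}\}.$$

The set $S(p,d)$ is a slice of $K_p$. Both are convex when $p$ is Lorentzian in the sense of Brändén and Huh [4]; see Definition 2.1.

**Theorem 1.1.** *For all $n$ and $k$ there is a number $N(n,k)$ such that, for every Lorentzian polynomial $p$ of degree $k$ in $n$ variables, $K_p$ has an SOC formulation of size at most $N(n,k)$.*

**Corollary 1.2.** *Let $p$ be homogeneous and multilinear with nonnegative coefficients. Then $S(p,d)$ is SOC representable if and only if it is convex.*

The following polynomials are Lorentzian [1, 4]:

* the sum of $\prod_{j\in B}x_j$ over the bases $B$ of a matroid;
* the volume $\operatorname{vol}(x_1K_1+\dots+x_nK_n)$, for convex bodies $K_j\subset\mathbb R^k$;
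* $h(x_1v_1+\dots+x_nv_n)$, where $h$ is hyperbolic and positive on its open hyperbolicity cone, and the $v_j$ lie in the closure of that cone.

The last example shows that the root of a hyperbolic polynomial is SOC representable over every polyhedral subcone, even one that meets the singular boundary. By [7, 14], this fails over the whole hyperbolicity cone.

The closest earlier results that we know are of two kinds. The first kind uses special algebraic structure. Monomials are classical [2], and Sagnol and Harman [15] give SOC formulations for roots of $\det(\sum_jx_jA_j)$ with $A_j\succeq0$. This does not reach all matroids. The basis polynomial of the Fano matroid is not stable [5], and no power of that of the Vámos matroid has such a determinantal form [3].

The second kind uses curvature. Compact convex semialgebraic sets with sufficiently smooth, strictly curved boundary are semidefinite representable by Helton and Nie [12], and SOC representable by Scheiderer [19]. These hypotheses fail here. The boundary of $K_p$ can be singular where $p$ vanishes, and its curvature can degenerate. For the Lorentzian polynomial $(x_1+x_4)(x_2+x_4)(x_3+x_4)-x_4^3$, both happen on the face $x_4=0$.

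Our proof resembles lifting from a seed inequality. We divide the orthant into polyhedral cones on each of which one monomial dominates $p$. The arithmetic–geometric mean inequality for this monomial is the seed. The quadratic derivatives of $p$ supply further squares, and we show that these and the seed absorb all remaining terms. Gluing local formulations is an idea of [12]. Certifying SOC representability through binomial squares, and absorbing small perturbations into them, follows Scheiderer [18].

Section 2 collects basic results. Section 3 proves Theorem 1.1. Section 4 treats nonconvex covering sets and fixed-charge flow models. Section 5 gives a lower bound on size and lists open questions.

## 2 Basic results

We write $e_j$ for the unit vectors. The letters $\delta$, $\beta$ and $\gamma$ denote vectors of $\mathbb Z^n_+$ with coordinate sums $k$, $k-1$ and $k-2$, respectively. We set $c_\delta=\partial^\delta p$ and $\ell_\beta=\partial^\beta p$, so that $\ell_\beta(x)=\sum_jc_{\beta+e_j}x_j$. We let $H_\gamma$ be the matrix $(c_{\gamma+e_i+e_j})_{ij}$ and identify it with its quadratic form. Then

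$$p(x)=\sum_\delta \frac{c_\delta}{\delta!}x^\delta,\qquad \nabla^2p(x)=\sum_\gamma\frac{x^\gamma}{\gamma!}H_\gamma. \tag{1}$$

**Definition 2.1** ([4]). *The polynomial $p$ is Lorentzian if the following conditions hold.*

*(L1) Each $H_\gamma$ has at most one positive eigenvalue.*

*(L2) If $c_\delta,c_{\delta'}>0$ and $\delta_j>\delta'_j$, then there is $l$ with $\delta_l<\delta'_l$ and $c_{\delta-e_j+e_l}>0$.*

We use three facts from Section 2 of [4].

(F1) If $p$ is Lorentzian and $U$ is a nonnegative matrix, then $\xi\mapsto p(U\xi)$ is Lorentzian or zero.

(F2) $p$ is Lorentzian if and only if $p$ and all its nonzero partial derivatives, of every order, are log-concave on the open orthant.

(F3) If $p$ is Lorentzian, then $\varphi=p^{1/k}$ is concave on $\mathbb R^n_+$.

*Proof of Corollary 1.2, given Theorem 1.1.* SOC representable sets are convex. Conversely, let $S(p,d)$ be convex. By homogeneity, $\varphi$ is quasiconcave. It is also positive and homogeneous of degree one on the open orthant, so it is concave there, and $p$ is log-concave. Multilinearity gives $\partial_jp(x)=\lim_{t\to\infty}p(x+te_j)/t$. Hence $\partial_jp$ is zero or log-concave. Iterating and applying (F2) shows that $p$ is Lorentzian. □

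An *SOC formulation of size $N$* describes a subset of $\mathbb R^m$ as the projection of an affine slice of $\mathbb R^m\times(\mathbb S^2_+)^N$. Here $\mathbb S^2_+$ is the cone of $2\times2$ positive semidefinite matrices, which is a three-dimensional second-order cone. A linear inequality has size one. Linear images do not increase size, and sizes add under intersections and Minkowski sums.

A *binomial square* is a function of $(x,y)$ of the form

$$\bigl(f_1(x)g_1(y)+f_2(x)g_2(y)\bigr)^2,$$

where $f_1,f_2,g_1,g_2$ are arbitrary real functions. For a cone $C\subseteq\mathbb R^n_+$, let $C^\circ$ be the set of its points with all coordinates positive. Define the slack of the tangent inequalities by

$$s(x,y)=\nabla\varphi(x)\cdot y-\varphi(y).$$

The next result is a form of the factorization theorem; see [9, 18].

**Proposition 2.2.** *Let $C\subseteq\mathbb R^n_+$ be a cone defined by $M'$ linear inequalities, with $C^\circ\ne\emptyset$. Assume that $s$ is a sum of $M$ binomial squares on $C^\circ\times C^\circ$. Then some convex cone $K\subseteq K_p$ has an SOC formulation of size $M+M'$ and contains $(y,\varphi(y))$ for all $y\in C^\circ$.*

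*Proof.* Write $s(x,y)=\sum_{j=1}^M\langle F_j(x),G_j(y)\rangle$ with $F_j(x),G_j(y)\in\mathbb S^2_+$. Let $L$ be the linear span of the vectors $(y,\varphi(y),G_1(y),\dots,G_M(y))$ for $y\in C^\circ$. Define

$$K=\{(y,t)\mid y\in C,\ (y,t,X_1,\dots,X_M)\in L\text{ for some }X_j\in\mathbb S^2_+\}.$$

This cone contains the required points. Let $(y,t)\in K$. By linearity,

$$\nabla\varphi(x)\cdot y-t=\sum_j\langle F_j(x),X_j\rangle\ge0\qquad\text{for all }x\in C^\circ.$$

Take $x=y+\varepsilon x^0$ with $x^0\in C^\circ$. Since $\nabla\varphi\ge0$, Euler's identity gives $t\le\nabla\varphi(x)\cdot x=\varphi(x)$. Letting $\varepsilon\downarrow0$ yields $t\le\varphi(y)$. □

## 3 Second-order cone formulations

The case $k=1$ is polyhedral. We therefore assume in this section that $p$ is Lorentzian and $k\ge2$.

### 3.1 Subdividing the orthant

**Definition 3.1.** *Let $0<\eta<1/4$. For each $\beta$ with $\ell_\beta\neq0$, choose an index $\iota(\beta)$, and let*

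$$C=\{x\ge0\mid c_{\beta+e_j}x_j\le\eta\,c_{\beta+e_{\iota(\beta)}}x_{\iota(\beta)}\ \text{ for all such }\beta\text{ and all }j\ne\iota(\beta)\}.$$

*If $C^\circ\neq\emptyset$, we call $C$ an $\eta$-separated cone for $p$.*

On $C^\circ$, the index $\iota(\beta)$ marks the unique largest term of $\ell_\beta$. We write $\beta^+=\beta+e_{\iota(\beta)}$.

**Proposition 3.2.** *For each $\eta\in(0,1/4)$ there is a family of pairs $(U,C)$, of cardinality bounded in terms of $n$, $k$ and $\eta$, such that:*

*(i) $U$ is a nonnegative matrix with $n$ rows and at most $n$ columns;*

*(ii) $C$ is an $\eta$-separated cone for $p(U\,\cdot)$;*

*(iii) every $x\ge0$ with $p(x)>0$ lies in one of the sets $UC^\circ$.*

*Proof.* Put $\varepsilon=\eta/n$. Given $x$, we maintain a representation $x=U\xi$ with $\xi>0$, in which each column $U_j$ is either *active* or *passive*. Passive columns satisfy $\xi_jU_j\le\varepsilon x$ componentwise. Initially the columns are the vectors $e_j$ with $x_j>0$, and all are active.

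In this proof, $c$ and $\ell_\beta$ refer to the current polynomial $p(U\,\cdot)$. Suppose that two active columns $i\neq j$ contribute nonzero terms to some $\ell_\beta(\xi)$, and that the ratio of these terms lies in $[\eta,1/\eta]$. Then $t\le\xi_j/\xi_i<(1+\varepsilon)t$ for one of the numbers

$$t=\frac{c_{\beta+e_i}}{c_{\beta+e_j}}\,\eta(1+\varepsilon)^l,\qquad l\in\mathbb Z,\quad 0\le l\le\frac{2\log(1/\eta)}{\log(1+\varepsilon)}.$$

Replace $U_i$ by $U_i+tU_j$ and $\xi_j$ by $\xi_j-t\xi_i$. This preserves $U\xi$ and multiplies $\xi_j$ by a factor in $[0,\varepsilon]$. Declare column $j$ passive, and delete it if $\xi_j$ has become zero.

There are fewer than $n$ such steps, and each has a bounded number of possible outcomes for $U$. Hence only a bounded number of matrices arise as $x$ varies.

Consider the final representation. Each $\ell_\beta(\xi)$ is a nonnegative linear form evaluated at $U\xi$. A passive column therefore contributes at most $\varepsilon\ell_\beta(\xi)$, which is at most $\eta$ times the largest term. In particular, if $\ell_\beta\neq0$, its largest term is active. Since no further step applies, every other active term is also at most $\eta$ times the largest. Thus $\xi$ lies in an $\eta$-separated cone. The number of choices for $\iota$ is bounded as well. □

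### 3.2 The leading monomial

Fix an $\eta$-separated cone $C$ for $p$ and a point $x^0\in C^\circ$. For each $\gamma$ with $H=H_\gamma\ne0$, choose indices $a$ and $b$, possibly equal, that maximize $H_{ab}x^0_ax^0_b$. We call $(a,b)$ the *leading pair* of $\gamma$, and we set $h=H_{ab}$ and $\gamma^+=\gamma+e_a+e_b$. By maximality,

$$\iota(\gamma+e_a)=b,\qquad\iota(\gamma+e_b)=a. \tag{2}$$

Below, $H$, $a$, $b$ and $h$ always refer to the current $\gamma$. Sums over $\gamma$ omit those with $H_\gamma=0$.

**Lemma 3.3.** *There are linear forms $q_{\gamma1},\dots,q_{\gamma n}$ such that*

$$H_\gamma=\frac2h\,\ell_{\gamma+e_a}\ell_{\gamma+e_b}-\sum_{\nu}q_{\gamma\nu}^2,\qquad \sum_\nu q_{\gamma\nu}(e_j)^2\le\frac{2H_{aj}H_{bj}}h\quad\text{for all }j. \tag{3}$$

*Moreover, $\iota(\gamma+e_j)\in\{a,b\}$ whenever $\ell_{\gamma+e_j}\ne0$.*

*Proof.* Let $Q=\frac2h\ell_{\gamma+e_a}\ell_{\gamma+e_b}-H$ and $V=\operatorname{span}(e_a,e_b)$. If $a\ne b$, then (2) gives $H_{aa}H_{bb}\le\eta^2h^2$. In all cases, therefore, $H$ is nondegenerate on $V$ and has a positive direction there. By (L1), $H$ is negative semidefinite on the $H$-orthogonal complement $V^\perp$.

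Both linear forms vanish on $V^\perp$. Hence $Q$ is block diagonal on $V\oplus V^\perp$ and positive semidefinite on $V^\perp$. Its matrix on $V$ is $(h)$ if $a=b$, and otherwise it is

$$\begin{pmatrix}H_{aa}&H_{aa}H_{bb}/h\\ H_{aa}H_{bb}/h&H_{bb}\end{pmatrix}\succeq0 .$$

Thus $Q\succeq0$, which gives the identity in (3). The inequality follows from $H_{jj}\ge0$.

By (2), it remains to consider $j\notin\{a,b\}$. At $x=x^0$, put $\sigma_l=H_{al}x_l/(hx_b)$ and $\sigma'_l=H_{bl}x_l/(hx_a)$. Divide the terms of $\ell_{\gamma+e_j}(x)$ by $hx_ax_b/x_j$. The terms with indices $a$ and $b$ become $\sigma_j$ and $\sigma'_j$. For $l\notin\{a,b\}$ we have $\sigma_l,\sigma_l'\le\eta$. By (3) and the Cauchy–Schwarz inequality, the term with index $l$ becomes at most

$$\sigma_j\sigma'_l+\sigma'_j\sigma_l+2\sqrt{\sigma_j\sigma'_j\sigma_l\sigma'_l}\le4\eta\max\{\sigma_j,\sigma'_j\}.$$

Since $\eta<1/4$, the largest term has index $a$ or $b$. □

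Let $\alpha$ maximize $c_\delta(x^0)^\delta$ over all $\delta$, and let $I=\{i\mid\alpha_i>0\}$. The *excess* of an exponent vector $\beta$ is $\sum_j(\beta_j-\alpha_j)^+$.

**Lemma 3.4.** *Let $\ell_\beta\ne0$. Then $\beta_{\iota(\beta)}<\alpha_{\iota(\beta)}$. Further, if $\beta_j>\alpha_j$ and $\gamma=\beta-e_j$, then $j\notin\{a,b\}$, and both $\gamma+e_a$ and $\gamma+e_b$ have smaller excess than $\beta$.*

*Proof.* We use induction on the excess. If it is zero, then $\beta=\alpha-e_i$ for some $i$, and $\iota(\beta)=i$ by the choice of $\alpha$.

Now let $\beta_j>\alpha_j$ and $\gamma=\beta-e_j$. Apply (L2) to $\beta^+$ and $\alpha$. We obtain $l$ with $\gamma_l<\alpha_l$ and $\ell_{\gamma+e_l}\neq0$. By Lemma 3.3 we may name the leading pair so that $\iota(\gamma+e_l)=a$.

The vector $\gamma+e_l$ has smaller excess than $\beta$, so induction gives $\gamma_a<\alpha_a$. Then $\gamma+e_a$ also has smaller excess, and induction with (2) gives $\gamma_b<\alpha_b$. Hence $\gamma+e_b$ has smaller excess too. Since $\gamma_j\ge\alpha_j$, we have $j\notin\{a,b\}$. Therefore $\beta_a<\alpha_a$ and $\beta_b<\alpha_b$. Lemma 3.3 gives $\iota(\beta)\in\{a,b\}$, which completes the proof. □

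In particular, all indices $\iota(\beta)$ and all leading pairs lie in $I$. Our main technical result is the following.

**Proposition 3.5.** *There are $\eta>0$ and $M$, depending only on $n$ and $k$, with the following property. For every Lorentzian $p$ and every $\eta$-separated cone $C$ for $p$, the slack $s$ is a sum of at most $M$ binomial squares on $C^\circ\times C^\circ$.*

We prove it in Sections 3.3–3.5.

### 3.3 Normalized coordinates

Suppose that Proposition 3.5 fails. Then there is a sequence of pairs $(p,C)$, with $\eta\to0$, for which $s$ is not a sum of at most $1/\eta$ binomial squares. Passing to a subsequence, we may assume that the support of $p$, the map $\iota$, the vector $\alpha$ and all leading pairs are constant. We scale $p$ so that $c_\alpha=1$.

From now on, all functions are sequences of functions. Their coefficients may vary along the sequence, but exponents and numbers of summands are fixed. A *constant* does not vary along the sequence.

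Define linear coordinates $z=Ex$ by

$$z_i=\ell_{\alpha-e_i}(x)\quad(i\in I),\qquad z_j=x_j\quad(j\notin I).$$

For $x\in C^\circ$ and $X=\operatorname{diag}(x)$, the matrix $X^{-1}EX$ equals the identity plus $O(\eta)$. The same is then true of its inverse. In particular, $z_j/x_j\to1$ uniformly on $C^\circ$. We regard $p$, $\varphi$ and $s$ as functions of the new coordinates, and we set

$$Z=\{z>0\mid z^\alpha=1\},\qquad Y=Z\cap EC^\circ .$$

The slack is homogeneous of degree zero in its first argument and of degree one in its second. It therefore suffices to decompose $s(z,z')$ on $Y\times Y$.

We call a function of $(z,z')$ a *kernel*. Let $\Sigma$ be the set of kernels that, far enough along the sequence, are sums of a bounded number of binomial squares on $Y\times Y$. This set is closed under addition and under multiplication by $f(z)g(z')$ with $f,g\ge0$. We will show that $s\in\Sigma$, which is a contradiction.

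We use the following terminology.

* A *term* is a function $c\,z^\theta(z')^{\theta'}$, where $\theta$ and $\theta'$ are rational vectors with coordinate sum zero.
* A term is *bounded* if its supremum norm on $Y\times Y$ stays bounded, and *small* if this norm tends to zero. A finite sum of terms is bounded, or small, if each of its terms is.
* A *ratio* is a bounded term $c\,z_j/z_i$ with $i\in I$. We allow $j=i$.
* For a function $u$ of $z$, we write $\Delta u=u(z')-u(z)$.

The estimate on $X^{-1}E^{-1}X$ shows that

$$x_i=z_i\,(1+\text{a sum of small ratios with denominator }z_i),\qquad i\in I. \tag{4}$$

We will compare kernels along the set

$$D=\{(z,z')\in Z\times Z\mid z_i=z'_i\text{ for all }i\in I\}.$$

A *normal derivative* is an operator $\partial_\xi=\sum_{i\in I}\xi_iz'_i\,\partial/\partial z'_i$, where $\xi$ is constant and $\alpha\cdot\xi=0$. It is tangent to $Z\times Z$, and it multiplies each term by a constant.

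**Weights.** For $c_\delta>0$, let $w_\delta=c_\delta z^{\delta-\alpha}$. If $\delta\ne\alpha$, pick $j$ with $\delta_j>\alpha_j$ and put $\beta=\delta-e_j$. By Lemma 3.4, $\iota(\beta)\neq j$ and $\beta^+$ has smaller excess than $\delta$. Also, $w_\delta/w_{\beta^+}$ is a small ratio. By induction, $w_\delta=\prod_lf_l$ is a product of positive small ratios. The product is empty when $\delta=\alpha$. We fix one such factorization for each $\delta$.

A *mixture* of a product of ratios is obtained by evaluating each factor at either $z$ or $z'$. Let $\mathcal M_\delta$ be the set of mixtures of $w_\delta$. Their restrictions to $D$ are exactly the functions $c_\delta z^{\delta-\kappa}(z')^\kappa$, where $0\le\kappa\le\delta$ is integral and vanishes on $I$. These restrictions do not depend on the factorization. Define

$$\bar w_\delta=\int_0^1(1-t)\prod_l\bigl((1-t)f_l(z)+tf_l(z')\bigr)\,dt .$$

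This is a combination of all members of $\mathcal M_\delta$ with positive constant coefficients. Put $z^{(t)}=(1-t)z+tz'$. On $D$, every ratio is affine along this segment, so

$$\bar w_\delta=\int_0^1(1-t)\,w_\delta(z^{(t)})\,dt\qquad\text{on }D. \tag{5}$$

**Normalized linear forms.** For a linear form $\ell$, let $\hat\ell$ be obtained by writing $\ell$ in the coordinates $z$ and deleting the variables indexed by $I$. On $D$ we have $\Delta\ell=\Delta\hat\ell$. Define

$$v_\beta=\frac{\hat\ell_\beta}{c_{\beta^+}\,z_{\iota(\beta)}},\qquad u_{\gamma\nu}=\frac{\hat q_{\gamma\nu}}{\sqrt{hz_az_b}} .$$

Both are sums of small terms. To see this, expand the numerators in the forms $\hat x_j$. By Definition 3.1 and (3), the terms

$$\frac{c_{\beta+e_j}z_j}{c_{\beta^+}z_{\iota(\beta)}}\qquad\text{and}\qquad \frac{q_{\gamma\nu}(e_j)z_j}{\sqrt{hz_az_b}}$$

are bounded for all $j$ and small for $j\notin I$. For $j\in I$, the factor $\hat x_j/z_j$ is small by (4).

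**The seed.** For $i\in I$, let $r_i=z'_i/z_i$. Then $r^\alpha=1$ on $Z\times Z$. Define

$$\Theta=\Bigl\{\theta\in\mathbb Q^I\Bigm|\sum_i\theta_i=0\Bigr\},\qquad\Theta_0=\{\theta\in\Theta\mid\theta+\alpha/k\ge0\}.$$

The simplex $\Theta_0$ contains $0$ in its relative interior. Its vertices $e_i-\alpha/k$ correspond to the monomials $r_i$. For $\theta\in\Theta_0$, set

$$J_\theta=\sum_{i\in I}\Bigl(\theta_i+\frac{\alpha_i}k\Bigr)r_i-r^\theta,\qquad A=J_0 .$$

**Lemma 3.6.** *For each $\theta\in\Theta_0$, we have $J_\theta\in\Sigma$ and $\kappa A-J_\theta\in\Sigma$ for some constant $\kappa$.*

*Proof.* A second difference $r^\theta-2r^{(\theta+\theta')/2}+r^{\theta'}$ is a binomial square. For equally spaced points on a segment, the gap between a chord and an intermediate value is a nonnegative combination of second differences. By induction on the number of points, every rational convex combination $\theta=\sum_jt_j\theta^j$ therefore satisfies $\sum_jt_jr^{\theta^j}-r^\theta\in\Sigma$. This gives $J_\theta\in\Sigma$.

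Next choose $\theta'\in\Theta_0$ and a rational $t\in(0,1)$ with $t\theta+(1-t)\theta'=0$. Then

$$A-tJ_\theta=(1-t)J_{\theta'}+\bigl(tr^\theta+(1-t)r^{\theta'}-1\bigr)\in\Sigma.\qquad\square$$

We will show that all error terms can be absorbed by the kernel

$$G=A+G_1\in\Sigma,\qquad G_1=\sum_\gamma\frac{\bar w_{\gamma^+}}{\gamma!}\sum_\nu(\Delta u_{\gamma\nu})^2 .$$

### 3.4 Negligible kernels

A kernel $F$ is *dominated* if $\kappa G\pm F\in\Sigma$ for some constant $\kappa>0$. It is *negligible* if this holds for every constant $\kappa>0$. Both classes are vector spaces. The kernels $J_\theta$ for $\theta\in\Theta_0$ are dominated, and so are the kernels $m(\Delta u_{\gamma\nu})^2$ for $m\in\mathcal M_{\gamma^+}$.

If a term $f$ has finite supremum norm $\|f\|$, then each of $\|f\|\pm f$ is a sum of at most two products of a nonnegative function of $z$ and a nonnegative function of $z'$. Moreover,

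$$2(\|f\|\kappa G\pm fF)=(\|f\|+f)(\kappa G\pm F)+(\|f\|-f)(\kappa G\mp F).$$

Hence both classes are closed under multiplication by bounded terms, and a small term times a dominated kernel is negligible.

We call a kernel *admissible* if it is a finite sum of kernels $f\,r^\theta$, where $f$ is a small term and $\theta\in\Theta_0$. The next lemma reduces estimates on all of $Y\times Y$, where the $r_i$ may be unbounded, to calculations on $D$.

**Lemma 3.7.** *If an admissible kernel and all its first normal derivatives vanish on $D$, then the kernel is negligible.*

*Proof.* Let $F=\sum_jf_jr^{\theta^j}$. Two terms with coefficient one agree on $D$ exactly when their quotient is $r^\tau$ for some $\tau\in\Theta$. Distinct monomials on $D$ are linearly independent. We may therefore treat each class of monomials separately and assume that $f_j=t_j\mu r^{\tau^j}$, where $\mu$ is a fixed monomial. The hypothesis then reads

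$$\sum_jt_j=0,\qquad\sum_jt_j(\tau^j+\theta^j)=0. \tag{6}$$

This is a fixed linear system in $(t_j)$. Each solution is a sum of solutions of minimal support whose signs conform to it. These summands are no larger than the solution in any coordinate, and there are finitely many of them up to scaling. We may thus assume that $t_j=t\,t_j^0$, where the $t^0_j$ are nonzero constants satisfying (6).

Put $f=t\mu$. Each $fr^{\tau^j}$ is small. Taking weighted geometric means shows that $fr^\tau$ is small for every rational $\tau$ in the convex hull $\Omega$ of the $\tau^j$.

For such $\tau$ and for $\theta\in\Theta_0$, the kernel $fr^\tau J_\theta$ is negligible. Hence, modulo negligible kernels, the map $\sigma\mapsto fr^\sigma$ is affine on each translate $\tau+\Theta_0$. Nearby translates overlap in a set with nonempty relative interior, so their affine maps coincide. Since $\Omega$ is convex, one affine map serves for all translates. Equations (6) now show that $\sum_jt^0_jfr^{\tau^j+\theta^j}$ is negligible. □

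Let $m$ be a nonnegative bounded term, and let $u$ be a sum of small terms in $z$ alone. We call the pair $(m,u)$ *good* if $m(\Delta u)^2$ is negligible. Let $\mathcal E$ be the set of finite sums of kernels $f\,m\Delta u$, where $f$ is a bounded term and $(m,u)$ is good.

**Lemma 3.8.**

*(i) If $(m,u)$ and $(m,v)$ are good, then so are $(m,u\pm v)$, and $m\Delta u\Delta v$ is negligible.*

*(ii) Let $F$ be admissible and zero on $D$. If each first normal derivative of $F$ agrees on $D$ with a member of $\mathcal E$, then $F$ is negligible.*

*(iii) Let $(m,u)$ be good. Let $\tilde m$ be a nonnegative bounded term that agrees with $m$ on $D$, and let $\omega$ be a bounded term in the variables $z_i$, $i\in I$. Then $(\tilde m,\omega u)$ is good.*

*Proof.* (i) The kernels $F_\pm=m(\Delta u\pm\Delta v)^2$ lie in $\Sigma$, and their sum is negligible. Hence each is negligible. So is $m\Delta u\Delta v=(F_+-F_-)/4$.

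(ii) Let $2\theta\in\Theta_0$ and $\rho=r^\theta-1$. The kernel $\rho^2=2J_\theta-J_0-J_{2\theta}$ is dominated. We first show that $\rho\,m\Delta u$ is negligible for every good pair $(m,u)$.

Fix a constant $t>0$ and a sign. Eventually, $\lambda=t\pm u(z')$ lies in $[t/2,2t]$. We have

$$\frac m\lambda\Bigl(r^\theta\,(u(z')\pm t)-(u(z)\pm t)\Bigr)^2=\frac{m(\Delta u)^2}\lambda\pm2\rho\,m\Delta u+\lambda m\rho^2,$$

and the left side is a binomial square. Adding $(2/t-1/\lambda)m(\Delta u)^2$ and $(2t-\lambda)m\rho^2$ gives

$$\frac2t\,m(\Delta u)^2+2t\,m\rho^2\pm2\rho\,m\Delta u\in\Sigma .$$

The first summand is negligible, $m\rho^2$ is dominated, and $t$ is arbitrary. Thus $\rho\,m\Delta u$ is negligible.

Now choose a basis $(\theta^l)$ of $\Theta$ with $2\theta^l\in\Theta_0$. Let $(\xi^l)$ be the dual basis of $\{\xi\mid\alpha\cdot\xi=0\}$. Let $F_l\in\mathcal E$ agree with $\partial_{\xi^l}F$ on $D$. The kernel $F-\sum_l(r^{\theta^l}-1)F_l$ satisfies the hypotheses of Lemma 3.7. The subtracted sum is negligible by the preceding argument.

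(iii) The kernel $F=\tilde m(\Delta(\omega u))^2-\omega(z)^2m(\Delta u)^2$ is admissible and vanishes on $D$. By the product rule, each normal derivative of $F$ agrees on $D$ with $m\Delta u$ times a sum of bounded terms. Hence $F$ is negligible by (ii). Since $\omega(z)^2m(\Delta u)^2$ is negligible, the claim follows. □

### 3.5 Decomposing the slack

We first control the product of linear forms in (3), which has no definite sign on $z'-z$.

**Lemma 3.9.** *If $\ell_\beta\neq0$ and $m\in\mathcal M_{\beta^+}$, then $(m,v_\beta)$ is good.*

*Proof.* We use induction on the excess of $\beta$. If it is zero, then $\ell_\beta=z_i$ for some $i\in I$, and $v_\beta=0$.

Otherwise, choose $j$ with $\beta_j>\alpha_j$ and put $\gamma=\beta-e_j$. Name the leading pair so that $\iota(\beta)=a$. Taking row $j$ of the identity in (3) and normalizing gives

$$v_\beta=v_{\gamma+e_b}+\frac{H_{bj}z_b}{H_{aj}z_a}\,v_{\gamma+e_a}-\sum_\nu\frac{q_{\gamma\nu}(e_j)\sqrt{hz_az_b}}{H_{aj}z_a}\,u_{\gamma\nu}. \tag{7}$$

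The coefficients involve only variables indexed by $I$. The coefficient of $v_{\gamma+e_a}$ is bounded because $\iota(\beta)=a$. By (3), the square of each coefficient in the sum is at most twice that of $v_{\gamma+e_a}$. These coefficients are therefore bounded too.

Further,

$$w_{\beta^+}=\tau\,w_{\gamma^+},\qquad\tau=\frac{H_{aj}z_j}{hz_b}.$$

The ratio $\tau$ is small, since $j\ne b$ by Lemma 3.4. Hence $m$ agrees on $D$ with $m'=\tau(z)m''$ or with $m'=\tau(z')m''$, for some $m''\in\mathcal M_{\gamma^+}$.

The pairs $(m',u_{\gamma\nu})$ are good because $m''(\Delta u_{\gamma\nu})^2$ is dominated and $\tau$ is small. The pairs $(m',v_{\gamma+e_a})$ and $(m',v_{\gamma+e_b})$ are good by Lemma 3.4 and induction, because $(\gamma+e_a)^+=(\gamma+e_b)^+=\gamma^+$. Apply parts (iii) and (i) of Lemma 3.8 to (7). □

Let $P=p/z^\alpha$, a function that is homogeneous of degree zero. By (1), (4) and the factorizations of the $w_\delta$,

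$$P=\frac1{\alpha!}+\text{a sum of products of ratios, each containing a small factor}. \tag{8}$$

Since $\nabla P(z)\cdot z=0$, the first-order Taylor remainder of $P$ is

$$R(z,z')=P(z')-P(z)-\nabla P(z)\cdot z' .$$

**Lemma 3.10.** *The kernel $R+G_1$ is negligible.*

*Proof.* We verify the hypotheses of Lemma 3.8(ii) for a kernel that differs negligibly from $R+G_1$.

*Admissibility.* Consider a product $f=\prod_lf_l$ in (8), where $f_l$ has denominator $z_{i_l}$. Let $f^{[l]}$ be the mixture in which only the $l$th factor is evaluated at $z'$. Then

$$\nabla f(z)\cdot z'=\sum_l\bigl(f^{[l]}-f(z)\bigr)\,r_{i_l}.$$

All mixtures of $f$ are small. Hence $R$ is admissible.

*Values on $D$.* For $(z,z')\in D$, the segment $z^{(t)}$ lies in $Z$, where $P=p$. Let $x^{(t)}=E^{-1}z^{(t)}$ and $\Delta x=E^{-1}(z'-z)$. Taylor's formula and (1) give

$$-R=-\sum_\gamma\frac1{\gamma!}\int_0^1(1-t)\,(x^{(t)})^\gamma\,H_\gamma(\Delta x)\,dt .$$

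By (3), on $D$ we have $-H_\gamma(\Delta x)=hz_az_b\,T_\gamma$, where

$$T_\gamma=\sum_\nu(\Delta u_{\gamma\nu})^2-2\,\Delta v_{\gamma+e_a}\Delta v_{\gamma+e_b}.$$

By (4), the function $hz_az_bx^\gamma$ equals $w_{\gamma^+}(1+f)$ on $Z$, where $f$ is a sum of nonempty products of small ratios. Evaluate it along the segment and use (5). We find sums of small terms $f_{\gamma,m}$ such that

$$F=R+\sum_\gamma\frac1{\gamma!}\Bigl(\bar w_{\gamma^+}+\sum_{m\in\mathcal M_{\gamma^+}}f_{\gamma,m}\,m\Bigr)T_\gamma$$

vanishes on $D$. The kernel $F$ is admissible.

The difference $F-(R+G_1)$ is negligible. Indeed, it consists of small multiples of the dominated kernels $m(\Delta u_{\gamma\nu})^2$ and bounded multiples of the kernels $m\Delta v_{\gamma+e_a}\Delta v_{\gamma+e_b}$. The latter are negligible by Lemmas 3.9 and 3.8(i).

*Normal derivatives of $F-R$.* For $m\in\mathcal M_{\gamma^+}$, a normal derivative of $m(\Delta u_{\gamma\nu})^2$ is $m\Delta u_{\gamma\nu}$ times a sum of small terms $f$. Each pair $(|f|m,u_{\gamma\nu})$ is good, so this derivative lies in $\mathcal E$. A normal derivative of $m\Delta v_{\gamma+e_a}\Delta v_{\gamma+e_b}$ lies in $\mathcal E$ by Lemma 3.9. Both statements persist when the kernel is first multiplied by a bounded term. Thus $\partial_\xi(F-R)\in\mathcal E$.

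*Normal derivatives of $R$.* Since $\alpha\cdot\xi=0$, on $D$ we have

$$\partial_\xi R=\sum_{i\in I}\xi_iz_i\,\Delta\Bigl(\frac{\partial p}{\partial z_i}\Bigr)=\sum_{i,j\in I}\xi_i\,\frac{(E^{-1})_{ji}z_i}{z_j}\sum_\gamma\frac1{\gamma!}\int_0^1z_j\,(x^{(t)})^\gamma\,\ell_{\gamma+e_j}(\Delta x)\,dt .$$

The factors $(E^{-1})_{ji}z_i/z_j$ are bounded. Put $\beta=\gamma+e_j$ and assume that $\ell_\beta\ne0$. By (4), the integrand equals

$$w_{\beta^+}(z^{(t)})\,\bigl(1+f(z^{(t)})\bigr)\,\Delta v_\beta ,$$

where $f$ is a sum of products of ratios. Its integral agrees on $D$ with a sum of bounded multiples of $m\Delta v_\beta$, for $m\in\mathcal M_{\beta^+}$. This sum lies in $\mathcal E$ by Lemma 3.9.

Lemma 3.8(ii) now shows that $F$ is negligible, and hence so is $R+G_1$. □

*Proof of Proposition 3.5.* Let $\psi=P^{1/k}$, so that $\varphi=z^{\alpha/k}\psi$. On $Y\times Y$,

$$s=\psi(z)A+\nabla\psi(z)\cdot z'-\Delta\psi .$$

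Multiply by $k\psi(z)^{k-1}$ and factor $\Delta P-k\psi(z)^{k-1}\Delta\psi$. This gives

$$k\psi(z)^{k-1}s=kP(z)A-R+(\Delta\psi)^2\sum_{j=0}^{k-2}(j+1)\,\psi(z)^j\psi(z')^{k-2-j}. \tag{9}$$

The last summand lies in $\Sigma$. Let $\kappa=1/\alpha!\le1$. By (8), eventually $kP(z)\ge\kappa$ on $Y$. Lemma 3.10 then shows that

$$kP(z)A-R=(kP(z)-\kappa)A+(1-\kappa)G_1+\bigl(\kappa G-(R+G_1)\bigr)\in\Sigma .$$

Dividing (9) by the positive function $k\psi(z)^{k-1}$ yields $s\in\Sigma$. This contradicts the choice of the sequence. □

*Proof of Theorem 1.1.* Choose $\eta$ small enough that Proposition 3.5 applies in every dimension up to $n$. Take the family of Proposition 3.2. For each pair $(U,C)$, fact (F1) and Propositions 3.5 and 2.2 give a cone $K\subseteq K_{p(U\cdot)}$ with a formulation of bounded size. Its image under $(\xi,t)\mapsto(U\xi,t)$ lies in $K_p$ and contains $(x,\varphi(x))$ for all $x\in UC^\circ$.

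Consider the Minkowski sum of these images and $\mathbb R^n_+\times\mathbb R_-$. It contains $K_p$ by Proposition 3.2(iii). It is contained in $K_p$ because $K_p$ is a convex cone by (F3). Both the number of summands and their sizes are bounded in terms of $n$ and $k$. □

We illustrate the decomposition on the smallest nontrivial case.

**Example 3.11.** *Let $p=x_1x_2+x_1x_3+x_2x_3$ and $C=\{x\ge0\mid x_3\le\eta x_2,\ x_2\le\eta x_1\}$. Then $\alpha=e_1+e_2$ and $z=(x_1+x_3,\,x_2+x_3,\,x_3)$. We have $P=1-u^2$, where $u=z_3/\sqrt{z_1z_2}$. The seed is $A=\frac12(\sqrt{r_1}-\sqrt{r_2})^2$, and*

$$-R=(\Delta u)^2+2u(z)^2A .$$

*The first summand is $G_1$. The second is a small multiple of the seed, as Lemma 3.10 predicts.*

## 4 Relations to nonconvex covering sets and fixed-charge flow models

We first add bounds, $0$–$1$ variables and an upper limit on $p$. Taking $d_1=d_2$ below gives an analogue of the theorem of Santana and Dey [16] for Lorentzian polynomials of every degree. The reduction to the convex case follows their treatment of convex quadrics.

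**Proposition 4.1.** *Let $p$ be Lorentzian, let $0<d_1\le d_2$, and let $X\subset\mathbb R^n_+$ be a finite union of polytopes, such as $\{0,1\}^m\times[0,1]^{n-m}$. Then $\operatorname{conv}\{x\in X\mid d_1\le p(x)\le d_2\}$ is SOC representable.*

*Proof.* The convex hull of finitely many compact SOC representable sets is SOC representable [2]. We may therefore assume that $X$ is a polytope.

Let $T=\{x\in X\mid p(x)\le d_2\}$. Its complement in $X$ is convex and relatively open. Suppose that $x\in T$ lies in the relative interior of a face of dimension at least two. Separating $x$ from the complement within that face gives a segment in $T$ with midpoint $x$. Thus all extreme points of $\operatorname{conv}T$ lie on faces of $X$ of dimension at most one. Each edge meets $T$ in at most two segments, so $\operatorname{conv}T$ is a polytope.

We claim that the required hull is $S(p,d_1)\cap\operatorname{conv}T$. This convex set clearly contains the hull. Conversely, let $x$ belong to it. If $p(x)\le d_2$, there is nothing to prove. Otherwise, write $x$ as a convex combination of points of $T$, and move each point toward $x$ until $p=d_2$. The point $x$ remains in the convex hull of the moved points. Theorem 1.1 completes the proof. □

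In [6], bilinear covering sets and fixed-charge flow sets are related through a common extended set. We next allow each flow $f_j$ to be supported by a Lorentzian production function $p_j$, of degree $k_j$, in its own block of variables $y^j$.

**Proposition 4.2.** *Let $F$ be a finite union of polytopes in variables $(x,f)$, with $f\ge0$ on $F$. Let $(x^v,f^v)$, $v\in V$, be the vertices of $\operatorname{conv}F$. The convex hull of*

$$W=\{(x,f,y)\mid(x,f)\in F,\ y^j\ge0,\ p_j(y^j)\ge f_j\text{ for all }j\}$$

*is the projection of the system*

$$t\ge0,\qquad\sum_vt_v=1,\qquad(x,f)=\sum_vt_v(x^v,f^v),\qquad\Bigl(y^j,\ \sum_vt_v(f^v_j)^{1/k_j}\Bigr)\in K_{p_j}\ \text{ for all }j .$$

*In particular, it is SOC representable.*

*Proof.* The projection is convex. It contains $W$ because $f_j\mapsto f_j^{1/k_j}$ is concave.

Conversely, take a solution and let $\zeta_j=\sum_vt_v(f_j^v)^{1/k_j}$. For each $v$ with $t_v>0$, set $y^{j,v}=y^j(f^v_j)^{1/k_j}/\zeta_j$ if $\zeta_j>0$, and $y^{j,v}=y^j$ otherwise. Homogeneity gives $p_j(y^{j,v})\ge f^v_j$. Also $\sum_vt_vy^{j,v}=y^j$. Hence the solution is a convex combination of points of $W$. □

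**Example 4.3.** *Let $F$ be the single-node flow set defined by $x\in\{0,1\}^m$, $0\le f_j\le a_jx_j$ and $\sum_jf_j\ge d$. Projecting out $f$ gives an exact SOC formulation of the convex hull of*

$$\Bigl\{(x,y)\Bigm| x\in\{0,1\}^m,\ y\ge0,\ \sum_jx_j\min\{a_j,\,p_j(y^j)\}\ge d\Bigr\}.$$

*If instead $F=\{f\ge0\mid\sum_jf_j=d\}$, then the convex hull of $\{y\ge0\mid\sum_jp_j(y^j)\ge d\}$ is described by $y\ge 0$ and $\sum_j(p_j(y^j)/d)^{1/k_j}\ge1$. This is an orthogonal-disjunction inequality in the sense of [20]. Theorem 1.1 shows that it is SOC representable for all Lorentzian $p_j$.*

## 5 Discussion and conclusion

The formulations of Theorem 1.1 cannot always be small, even for multilinear polynomials with $0$–$1$ coefficients.

**Proposition 5.1.** *For $k=\lfloor n/2\rfloor$, there are matroid basis polynomials $p$ of degree $k$ in $n$ variables such that every SOC formulation of $S(p,1)$ has size $2^{\Omega(n)}$.*

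*Proof.* We use a standard family of matroids [10, 13]. Partition the $k$-subsets of $\{1,\dots,n\}$ by the sum of their elements modulo $n$, and let $\mathcal H$ be a largest class. Then $|\mathcal H|\ge\binom nk/n$, and no two members of $\mathcal H$ differ by a single exchange. Deleting any subfamily of $\mathcal H$ from the family of all $k$-subsets therefore leaves the bases of a matroid.

The incidence vector of a $k$-set lies in $S(p,1)$ exactly when that set is a basis. Hence the sets $S(p,1)$ shatter $|\mathcal H|$ points.

Membership in a set with a formulation of size $N$ is expressed by one existential formula over the reals. This formula has bounded degree, and its numbers of parameters, variables and atoms are polynomial in $n+N$. By Goldberg and Jerrum [8], a family defined by such a formula has VC dimension polynomial in $n+N$. Thus $\binom nk/n\le(n+N)^{O(1)}$ if all our sets have formulations of size $N$. □

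We have shown that every Lorentzian covering constraint has an exact SOC formulation, with size bounded independently of its coefficients and right-hand side. For homogeneous multilinear covering constraints, nonconvexity is therefore the only obstruction to such a formulation.

Three questions remain. First, our proof gives no explicit value of $N(n,k)$, and Proposition 5.1 leaves open whether it can be polynomial in $n$ for fixed $k$. Second, Corollary 1.2 assumes homogeneity, and we do not know whether it extends to multilinear constraints with terms of different degrees. Third, Proposition 4.2 bounds the flows but not the variables $y^j$. Convexifying sums of Lorentzian polynomials under upper bounds on those variables would be the full counterpart of the problem studied in [6].
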